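\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\expn}{\mathbb{E}}
\newcommand{\bin}{\operatorname{Bin}}
\newcommand{\avg}[1]{\langle #1 \rangle}

\title{\LARGE \bf The Price of Reliability in Score-Based Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laarhoven's score-based scheme for majority group testing uses a random matrix with $O(K\ln(N/\eps))$ tests to find $K$ defectives among $N$ items with error probability $\eps$. We ask whether a better matrix, or another model, makes the same decoder more reliable. We consider non-adaptive schemes with an arbitrary matrix and an arbitrary real score function (the same for all tests), for $N\ge K^7$ and $N^{-K/\ln K}\le\eps\le\frac12$. For majority testing we prove that the optimal number of tests is $\Theta(K\ln(N/\eps))$, whereas an unrestricted decoder needs only $O(K\ln N+\sqrt K\ln(1/\eps))$ tests. The tight bound extends to threshold models with no gap or a Bernoulli gap, if the thresholds are at least $\ln(K\ln N)$ away from $0$ and $K$. Up to a factor $\ln^2(K\ln N)$, the lower bound holds in every model where the probability of a positive test depends only on the number of defectives in the pool.
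\end{abstract}

\section{INTRODUCTION}

\subsection{Group testing with scores}

In non-adaptive group testing we choose $T$ pools from a set of $N$ items, observe one bit for each pool, and try to identify the $K$ defective items. The \textit{model} says how this bit depends on the number of defectives in the pool. In the traditional model one defective makes the test positive. In the majority model this takes more than $K/2$ of them.

Starting from Tardos' traitor tracing scheme~\cite{tardos}, Laarhoven~\cite{laarhoven13} proposed a single method for all such models. The test matrix $X$ is random, item $j$ receives the score $S_j=\sum_i h(X_{j,i},y_i)$ from the outcomes $y_i$, and the items with high scores are marked defective. In most of the models studied there, the resulting estimate for the number of tests has order $K\ln(N/\eps)$. So each time we halve the error probability $\eps$, we pay about $K$ more tests.

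This price could be due to the random matrix, to the model, or to the decoder. We therefore ask: \textit{is there a matrix, in any model, for which score-based decoding becomes reliable at a substantially faster rate?}

\subsection{Related work}

\paragraph{Random matrices}
Decoders that treat the items separately are well understood for random matrices~\cite{laarhoven15,scarlett}. In the majority model with fixed $\eps$ they need about $\pi K\ln N$ tests, against $K\log_2N$ for joint decoders, so they lose only a constant factor~\cite{laarhoven15}. Rigorous upper bounds $O(K\ln(N/\eps))$ were given by Cheng et al.~\cite{cheng} for threshold models, and by Clarkson et al.~\cite{clarkson} for the equivalent problem of majority bundling in hyperdimensional computing. The lower bound of~\cite{cheng} covers all matrices and all decoders, but it stays bounded as $\eps\to0$.

\paragraph{Zero error}
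In the traditional model, $\eps=0$ requires $\Omega(K^2\ln N/\ln K)$ tests for large $N$, whatever the decoder~\cite{dyachkov}. This is a feature of that model: De Marco et al.~\cite{demarco} showed that $O(K^{3/2}\ln(N/K))$ tests suffice for thresholds near $K/2$. Closest to our question is the work of Garg et al.~\cite{garg}. Using a rank bound of Alon~\cite{alon}, they proved that $\Omega(K^2\ln(N/K)/\ln K)$ \textit{linear} measurements are needed, for $N$ large compared to $K^3$, if a linear or thresholded linear decoder must be correct on \textit{every} input. Our measurements are nonlinear, and we want to know how often the decoder errs.

\paragraph{Traitor tracing}
Tardos~\cite{tardos} proved a lower bound of order $K^2\ln(1/\eps)$ for all codes and decoders. It relies on an adversary who chooses a very noisy model. In our question the model may be noiseless, and may be chosen in favor of the tester.

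\subsection{Contributions}

Let $K\ge2$, $N\ge K^7$ and $0\le\eps\le\frac12$, and write
\begin{align}
T_0&=K\cdot\min\left\{\ln\frac N\eps,\ \frac{K\ln N}{\ln K}\right\},& L&=\ln(K\ln N).
\end{align}
For non-adaptive schemes with any matrix and any single score function $h$, we prove the following bounds. All implied constants are absolute.
\begin{itemize}
\item Arbitrary models: $T=\Omega(T_0/L^2)$.
\item Monotone threshold models with both thresholds at distance at least $g\ge1$ from $0$ and $K$: $T=\Omega(T_0/b^2)$, where $b=\ln(2+\min\{K,L\}/g)$.
\item Majority model: $T=\Omega(T_0)$, which is tight for all $\eps\ge N^{-K/\ln K}$.
\end{itemize}
We also show that joint decoding needs only $O(K\ln N+\sqrt K\ln(1/\eps))$ majority tests. The loss caused by scoring items separately thus grows from a constant factor for fixed $\eps$ to a factor $\Omega(\sqrt K)$ at $\eps=N^{-\sqrt K}$, and no choice of matrix avoids this.

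Sect.~\ref{sec:frame} develops a method for proving lower bounds for arbitrary matrices. Sect.~\ref{sec:any} applies it to arbitrary models, and Sect.~\ref{sec:thr} to threshold models. Sect.~\ref{sec:conc} lists what remains open.

\section{A FRAMEWORK FOR LOWER BOUNDS}
\label{sec:frame}

\subsection{Schemes and errors}

We index tests by $i$ and items by $j$. The code word $X_j\in\{0,1\}^T$ has $X_{j,i}=1$ if item $j$ is in pool $i$. A \textit{model} is a vector $(\theta_0,\dots,\theta_K)\in[0,1]^{K+1}$: a pool with $\beta$ defectives gives $y_i=1$ with probability $\theta_\beta$, independently of the other tests. A \textit{scheme} consists of a matrix $X$ and a function $h:\{0,1\}^2\to\mathbb R$, with scores $S_j=\sum_ih(X_{j,i},y_i)$.

The scheme \textit{errs} if some non-defective scores at least as high as some defective. We write $\eps$ for the probability of this event when the defective set is a uniformly random $K$-set, and $\eps_j$ for its probability given that $j$ is defective. The average of the $\eps_j$ is $\eps$.

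Lower bounds in this setting cover the non-adaptive framework of~\cite{laarhoven13}. If the scheme errs, then no threshold marks the right items, even one chosen after seeing $y$. A random matrix can be replaced by its best realization. A score of $-\infty$ can be replaced by a sufficiently negative number.

Each outcome vector is decoded correctly for at most one defective set, so $1-\eps\le2^T/\binom NK$. For $K\ge2$, $N\ge K^7$ and $\eps\le\frac12$ this gives $T\ge K\ln N$. Our lower bounds have the form $T=\Omega(T_0/b^2)$ with $b\ge\ln2$. Such a bound is now immediate if $K$ is bounded, if $\eps>1/N$, or if $T>K^2\ln N$. In their proofs, and in all lemmas, we therefore assume that $K$ exceeds a large absolute constant and that
\begin{align}
N\ge K^7,\quad \eps\le\tfrac1N,\quad K\ln N\le T\le K^2\ln N. \label{eq:wlog}
\end{align}
In particular $L\le\ln T\le2L$.

\subsection{Imitating an item}

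The idea is to bias the choice of the defectives so that each of them carries, on average, a share $\lambda\approx1/K$ of the code word of a non-defective item $j$. Together they then affect each pool much as $j$ would. We show that in every matrix this bias is cheap: it costs $O(\lambda^2T)$ in the exponent for each defective, or about $T/K$ in total.

For functions on the set of items, $\avg{\cdot}$ and $\|\cdot\|_r$ denote the mean and the $L^r$-norm under the uniform distribution $U$. We identify a distribution on the items with its density relative to $U$. Given $\frac1K\le\lambda\le\frac1{100}$, let
\begin{align}
\Lambda&=8000\lambda^2T, & m&=\lceil\Lambda\rceil\le T, \nonumber\\
r&=\frac{2m}{2m-1}, & D&=\sum_{k\le m}\binom Tk\le\left(\frac{eT}m\right)^m.
\end{align}
The proof below applies a dimension bound to $m$th powers of affine functions, an idea taken from Alon~\cite{alon} and Barvinok~\cite{barvinok}. We average over random samples to keep the resulting distributions close to uniform.

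\begin{lemma}\label{lem:imitate}
There is a set of at least $0.9N$ items, called \textit{typical}, such that for any two typical items $j,j'$ there are distributions $P,Q,Q'$ with
\begin{align}
\expn_{a\sim Q}X_a&=(1-\lambda)\,\expn_{a\sim P}X_a+\lambda X_j, \nonumber\\
\expn_{a\sim Q'}X_a&=(1-\lambda)\,\expn_{a\sim P}X_a+\lambda X_{j'}, \label{eq:imitate}
\end{align}
and each $\psi\in\{P,Q,Q'\}$ satisfies
\begin{align}
\tfrac12\le\psi\le4D,\qquad\|\psi\|_r^{2m}\le e^{2\Lambda}. \label{eq:mild}
\end{align}
\end{lemma}

\begin{proof}
Draw items $a_0,a_1,\dots,a_{40D}$ independently from $U$. Evaluating the polynomials of degree at most $m$ at their code words gives a subspace of $\mathbb R^{40D+1}$ of dimension at most $D$. Let $\Pi$ be the orthogonal projection onto it, and call the sample \textit{good} if $\Pi_{00}\le\frac12$. The trace of $\Pi$ is at most $D$, so by symmetry $\expn\,\Pi_{00}\le\frac1{40}$, and the sample is good with probability at least $\frac{19}{20}$. Call $j$ typical if the sample is good with probability at least $\frac12$ given $a_0=j$. By Markov's inequality at least $0.9N$ items are typical.

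Fix a typical $j=a_0$ and a good sample. Every vector $v$ in the subspace has $v_0^2\le\Pi_{00}\sum_{s\ge0}v_s^2$, and hence $v_0^2\le\sum_{s\ge1}v_s^2$. Applied to $w^m$ for an affine function $w$, this gives
\[
w(X_j)^{2m}\le\sum_{s\ge1}w(X_{a_s})^{2m}.
\]
By the Hahn--Banach theorem there are numbers $\gamma_s$ with $\sum_{s\ge1}|\gamma_s|^r\le1$ and $w(X_j)=\sum_{s\ge1}\gamma_sw(X_{a_s})$ for all affine $w$. Define a function $c$ on the items by requiring, for all $\phi$,
\[
\avg{c\phi}=\expn\Big[\sum_{s\ge1}\gamma_s\phi(a_s)\ \Big|\ a_0=j,\ \text{good}\Big].
\]
Then $\avg c=1$ and $\avg{cX}=X_j$. Conditioning on a good sample at most doubles the expectation of a nonnegative variable. So H\"older's and Jensen's inequalities give $|\avg{c\phi}|\le(80D)^{1/(2m)}\|\phi\|_{2m}$, while $|\gamma_s|\le1$ gives $|\avg{c\phi}|\le80D\|\phi\|_1$. By duality,
\[
\|c\|_r^2\le(80D)^{1/m}\le\frac{220T}m,\qquad\|c\|_\infty\le80D.
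\]

Construct $c'$ from $j'$ in the same way, and write $c_\pm,c'_\pm\ge0$ for the positive and negative parts. Let $P,Q,Q'$ be the functions $\psi=1+\xi-\avg\xi$ with $\xi$ equal to
\[
\tfrac\lambda{1-\lambda}(c_-+c'_-),\quad\lambda(c_++c'_-),\quad\lambda(c_-+c'_+),
\]
respectively. Then $Q=(1-\lambda)P+\lambda c$ and $Q'=(1-\lambda)P+\lambda c'$, which gives~\eqref{eq:imitate}. In each case $0\le\xi\le3D$ and
\[
\|\xi\|_r^2\le9\lambda^2\cdot\frac{220T}m\le\frac\Lambda{4m}\le\frac14.
\]
So $\psi$ is a density with values in $[\frac12,4D]$. If $m=1$, then $\|\psi\|_2^2\le1+\|\xi\|_2^2\le e^{2\Lambda}$. If $m\ge2$, then $m\le2\Lambda$ and $\|\psi\|_r^{2m}\le(\frac32)^{2m}\le e^{2\Lambda}$.
\end{proof}

\subsection{From experiments to code lengths}

Call a pair $j\ne j'$ \textit{admissible} if both items are typical and $\eps_j,\eps_{j'}\le10\eps$. At most $0.1N$ items have $\eps_j>10\eps$, so such pairs exist. Fix one, together with $P,Q,Q'$.

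In an \textit{experiment} we fill a list of $K$ slots. One slot holds either $j$ or $j'$, which we call \textit{planted}. The other slots are drawn independently, each from a prescribed one of $P,Q,Q'$. The outcomes are generated as if the list were the defective set, counting repeated items with multiplicity. The experiment \textit{fails} if the planted item does not score strictly higher than the other member of $\{j,j'\}$.

\begin{lemma}\label{lem:transfer}
If some experiment fails with probability $\eta\ge\max\{\frac1{8T},e^{-2K}\}$, then $T=\Omega(T_0/(\lambda K)^2)$.
\end{lemma}

\begin{proof}
If $\Lambda\ge\ln N/(40\ln K)$, the claim follows from $T=\Lambda/(8000\lambda^2)$. So assume the opposite. For $m=1$ we have $D=T+1$. For $m\ge2$ we have $eT/m\le K^2$ and $m\le2\Lambda$, so $D\le K^{4\Lambda}\le N^{1/10}$. In both cases $D\le2TN^{1/10}$.

Call the list \textit{proper} if its $K-1$ random entries are distinct and differ from $j$ and $j'$. By~\eqref{eq:mild} and~\eqref{eq:wlog}, it is improper with probability at most
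\[
\frac{4DK^2}N\le\frac1T\cdot\frac{8K^6\ln^2N}{N^{9/10}}\le\frac1{16T}\le\frac\eta2.
\]
Let $\phi\in[0,1]$ be the failure probability given the random entries, set to $0$ for improper lists. Failure on a proper list is an error of the scheme, so the mean of $\phi$ under $U^{K-1}$ is at most $10\eps$. The norm of a product density is the product of the norms, so H\"older's inequality and~\eqref{eq:mild} give
\[
(\eta/2)^{2m}\le e^{2\Lambda K}\cdot10\eps.
\]
In particular $\eps>0$. Using $m\le\Lambda+1$ and both bounds on $\eta$,
\[
\ln\tfrac1\eps\le\ln10+2\Lambda K+2\Lambda(2K+1)+2\ln(16T).
\]
Finally $\ln(16T)\le\ln N\le T/K\le\Lambda K$. Hence $\ln(N/\eps)=O(\Lambda K)=O(\lambda^2KT)$, which proves the claim.
\end{proof}

\subsection{Comparing two scores}

It remains to find an experiment that fails, with $\lambda$ as small as possible. Let
\begin{align}
V=\sum_i(X_{j,i}-X_{j',i})\,y_i.
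\end{align}
This integer ranges over an interval of length at most $T$. The difference $S_j-S_{j'}$ equals $\kappa V$ plus a constant, where $\kappa=h(0,0)+h(1,1)-h(0,1)-h(1,0)$. Let $\sigma=1$ if $\kappa\ge0$ and $\sigma=-1$ otherwise. We can then choose $z\in\mathbb Z+\frac12$ such that
\[
F=2\sigma(V-z)
\]
satisfies $|F|\le2T+1$, with $F\ge1$ whenever $S_j>S_{j'}$ and $F\le-1$ whenever $S_j<S_{j'}$. An experiment that fails with probability at most $\eta$ therefore has
\begin{align}
\expn F&\ge1-4T\eta&&\text{if $j$ is planted,}\nonumber\\
\expn F&\le-1+4T\eta&&\text{if $j'$ is planted.}\label{eq:sign}
\end{align}
The mean of $F$ depends only on the distribution of the count in each single pool. This is why correlations between pools, which may be arbitrary, play no role below.

\section{ARBITRARY MODELS}
\label{sec:any}

In an arbitrary model, adding a defective may push an outcome either way. However, a reliable scheme itself guarantees that planting $j$ makes $F$ positive. Every slot that imitates $j$ then moves $\expn F$ a fraction $\lambda$ of the way towards a positive value. We let half of the slots imitate $j$ and the other half $j'$.

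\begin{theorem}\label{thm:any}
Let $K\ge2$ and $N\ge K^7$. In every model, every scheme with error probability $\eps\le\frac12$ has $T=\Omega(T_0/L^2)$.
\end{theorem}

\begin{proof}
Take $\lambda=3\ln(8T)/K$, so that $\lambda K=\Theta(L)$. If $\lambda>\frac1{100}$, then $L=\Omega(K)$ and the claim follows from $T\ge K\ln N$. Otherwise fix an admissible pair, and let $\eta$ be the largest failure probability of an experiment.

For $x\in\{0,1\}$ we have $\theta_{\beta+x}=\theta_\beta+x(\theta_{\beta+1}-\theta_\beta)$. So the conditional mean of $F$ given a list of $K$ items is an affine function of the code word in any one slot.

Let $H=\lfloor K/2\rfloor$. For $0\le k\le H$, let $f_k$ be the mean of $F$ when slots $1,\dots,k$ are drawn from $Q$, slots $k+1,\dots,H$ from $P$, and the remaining slots from $Q'$, all independently. Applying~\eqref{eq:imitate} to slot $k$ gives
\[
f_k=(1-\lambda)f_{k-1}+\lambda v_k,
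\]
where $v_k$ is the mean of $F$ in an experiment with $j$ planted in slot $k$. By~\eqref{eq:sign} we have $v_k\ge1-4T\eta$. Also $f_0\ge-(2T+1)$ and $\rho=(1-\lambda)^H\le e^{-\lambda K/3}=\frac1{8T}$. Therefore
\[
f_H\ge(1-\rho)(1-4T\eta)-\rho(2T+1)\ge\tfrac12-4T\eta.
\]
Now keep the first $H$ slots at $Q$, and change the others from $P$ to $Q'$ one at a time. This ends in the same distribution, and the same argument with $j'$ planted gives $f_H\le-\frac12+4T\eta$.

It follows that $\eta\ge\frac1{8T}$. Since $\lambda\le\frac1{100}$, this is at least $e^{-2K}$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\section{THRESHOLD GROUP TESTING}
\label{sec:thr}

In a threshold model with thresholds $\ell<u$ we have $\theta_\beta=0$ for $\beta\le\ell$ and $\theta_\beta=1$ for $\beta\ge u$. There is \textit{no gap} if $u=\ell+1$, and a \textit{Bernoulli gap}~\cite{chan} if $\theta_\beta=\frac12$ for $\ell<\beta<u$. More generally, for an integer $1\le g<K/2$, call a model \textit{$g$-flat} if $\theta$ is nondecreasing, $\theta_0=\theta_g$ and $\theta_{K-g}=\theta_K$. Every monotone threshold model with $g=\min\{\ell,K-u\}\ge1$ is $g$-flat.

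\subsection{A sharper lower bound}

The factor $L^2$ in Thm.~\ref{thm:any} arises because the imitation approaches the effect of a real defective only geometrically. In a flat model it overtakes the real defective in each pool separately, apart from pools whose outcome is almost certain. This allows a much smaller $\lambda$.

\begin{theorem}\label{thm:flat}
Let $K\ge2$ and $N\ge K^7$. In a $g$-flat model, every scheme with error probability $\eps\le\frac12$ has
\begin{align}
T=\Omega\left(\frac{T_0}{b^2}\right),\qquad b=\ln\left(2+\frac{\min\{K,L\}}g\right).
\end{align}
\end{theorem}

We first look at one pool and one jump of $\theta$. Write $n=K-1$.

\begin{lemma}\label{lem:pool}
Let $M\ge2$, $\lambda=3\ln(4M)/K\le1$, $1\le g\le s\le n-g$ and $p\in[0,1]$. Let $B$, $B^+$ and $B^-$ be binomial with $n$ trials and success probabilities $p$, $p+\lambda(1-p)$ and $(1-\lambda)p$. Then
\[
\Gamma=\Pr(B^+>s)-\Pr(1+B^->s)\ge-e^{-Mg/8}.
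\]
If $M\ge K/g$, then also $\Gamma\ge\Pr(B=s)/(4M)$.
\end{lemma}

\begin{proof}
Replacing $(p,s)$ by $(1-p,n-s)$ changes neither $\Gamma$ nor $\Pr(B=s)$, so assume $s\le n/2$. Obtain $B^+$ from $B$ by turning each failure into a success with probability $\lambda$, and $B^-$ by turning each success into a failure with probability $\lambda$. Consider the difference defining $\Gamma$, conditioned on $B$.

If $B\ne s$, it is nonnegative. If $B=s-1$, it equals $\Pr(\bin(n-s+1,\lambda)\ge2)$, which is at least $\frac12$ because this binomial has mean at least $\lambda K/2\ge3$. If $B=s$, it equals
\[
1-(1-\lambda)^s-(1-\lambda)^{n-s}\ge\frac sn-\frac1{4M}.
\]
Here we used $\lambda n/2\ge\ln(4M)\ge1$, and $e^{-2x}\le1-x$ on $[0,\frac12]$.

If $p\in\{0,1\}$, then $\Pr(B=s)=0$ and we are done. Otherwise $\Pr(B=s-1)\ge\Pr(B=s)\cdot\frac{s(1-p)}{np}$, and so
\[
\Gamma\ge\Pr(B=s)\left(\frac s{2np}-\frac1{4M}\right).
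\]
If $np\le Ms$, which always holds when $M\ge K/g$, this is at least $\Pr(B=s)/(4M)$. If $np>Ms$, the Chernoff bound gives $-\Gamma\le\Pr(B\le np/2)\le e^{-np/8}\le e^{-Mg/8}$.
\end{proof}

The next lemma is needed only when $T$ is exponential in $K$, as happens for fixed $K$ and $N\to\infty$. For a distribution $\psi$ on the items, let
\begin{align}
d_\psi(j,j')=\sum_{i\,:\,X_{j,i}\ne X_{j',i}}\expn\left[\theta_{B_i+1}-\theta_{B_i}\right],
\end{align}
where $B_i$ counts how many of $n$ independent draws from $\psi$ lie in pool $i$.

\begin{lemma}\label{lem:spread}
If $\theta$ is nondecreasing, then $d_U(j,j')\ge T/(2K^3)$ for at least $0.9N^2$ ordered pairs $(j,j')$.
\end{lemma}

\begin{proof}
Draw $j$, $j'$ and a list of $n$ further items independently from $U$, and draw $\tau_1,\dots,\tau_T$ independently and uniformly from $[0,1]$. For an item $a$, let $y^a$ be the outcome vector of the list extended by $a$, where a pool $i$ with count $\beta$ is positive if $\tau_i\le\theta_\beta$. Given $j$ and $j'$, the expected Hamming distance between $y^j$ and $y^{j'}$ is $d_U(j,j')$.

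Call $a$ \textit{found} if the extended list has $K$ distinct items and the scheme does not err on $y^a$. Item $j'$ is found with probability at least $1-\eps-K^2/N$. Different found items have different outcome vectors. By~\eqref{eq:wlog}, a Hamming ball of radius $T/K^3$ has at most $(eK^3)^{T/K^3}\le\sqrt N$ points. So $y^{j'}$ is within distance $T/K^3$ of $y^j$ with probability at most $\eps+K^2/N+N^{-1/2}\le\frac1{20}$. For at least $0.9N^2$ pairs, the conditional probability of this event is then at most $\frac12$.
\end{proof}

We can now prove Thm.~\ref{thm:flat}.

\begin{proof}
Take
\[
M=\min\left\{\frac Kg,\ 2+\frac{8\ln(2T)}g\right\},\qquad\lambda=\frac{3\ln(4M)}K.
\]
Then $2\le M\le K$, $\frac1K\le\lambda\le\frac1{100}$ and $\lambda K=O(b)$. Choose an admissible pair with $d_U(j,j')\ge T/(2K^3)$. This imposes five conditions, each of which excludes at most a tenth of all pairs, and the last condition forces $j\ne j'$.

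We define two experiments, $\mathsf A$ with $j'$ planted and $\mathsf B$ with $j$ planted, such that $G=\sigma(\expn_{\mathsf A}V-\expn_{\mathsf B}V)$ satisfies
\begin{align}
G\ge-\frac12,\qquad\text{and}\qquad G\ge\frac{d_P(j,j')}{4K}\ \text{ if }M=\frac Kg. \label{eq:G}
\end{align}
If $\sigma=-1$, draw all other slots from $P$ in both experiments. Then $G=d_P(j,j')\ge0$, and~\eqref{eq:G} holds.

If $\sigma=1$, draw the other slots from $Q$ in $\mathsf A$ and from $Q'$ in $\mathsf B$. Consider a pool that contains $j$ but not $j'$, and let $p$ be its probability under $P$. By~\eqref{eq:imitate}, its count is distributed as $B^+$ in $\mathsf A$ and as $1+B^-$ in $\mathsf B$. For a pool that contains $j'$ but not $j$, the two distributions are exchanged and $y_i$ has the opposite sign in $V$. Either way, the pool contributes
\[
\sum_{s=g}^{n-g}(\theta_{s+1}-\theta_s)\left[\Pr(B^+>s)-\Pr(1+B^->s)\right]
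\]
to $G$. The jumps $\theta_{s+1}-\theta_s$ are nonnegative and sum to at most $1$. If $M=K/g$, Lemma~\ref{lem:pool} gives $G\ge d_P(j,j')/(4M)$. Otherwise it shows that each pool contributes at least $-e^{-Mg/8}\ge-\frac1{2T}$. This proves~\eqref{eq:G}.

Let $\eta$ be the larger of the two failure probabilities. By~\eqref{eq:sign}, $2G=\expn_{\mathsf A}F-\expn_{\mathsf B}F\le-2+8T\eta$, so
\[
\eta\ge\frac{G+1}{4T}\ge\frac1{8T}.
\]
If $\ln(2T)\le K$, this is at least $e^{-2K}$. If $\ln(2T)>K$, then $M=K/g$. Since $P\ge\frac12$ pointwise, we have $d_P\ge2^{-K}d_U$, and~\eqref{eq:G} gives $\eta\ge2^{-K}/(32K^4)\ge e^{-2K}$. In both cases Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection{Random matrices are order-optimal}

The matching upper bound is essentially known~\cite{cheng,clarkson}. We include a proof, since the estimates in~\cite{laarhoven13} rest on a Gaussian assumption.

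\begin{proposition}\label{prop:upper}
If $\theta$ is nondecreasing and $\theta_{s+1}-\theta_s\ge\frac12$ for some $s$, then for $0<\eps\le\frac12$ there is a scheme with error probability at most $\eps$ and $T=O(K\ln(N/\eps))$.
\end{proposition}

\begin{proof}
Give $X$ independent entries of mean $p=(s+\frac12)/K$, and let $h(x,y)=(x-p)y$. Write $v=p(1-p)\ge\frac1{4K}$. The mode of $\bin(K-1,p)$ is $s$, and by Chebyshev's inequality it has probability $\Omega(1/\sqrt{Kv})$. So the score per test has mean $0$ for a non-defective, and mean $\tilde\mu=\Omega(\sqrt{v/K})$ for a defective, with $\tilde\mu\le v$. In both cases it is bounded by $1$ in absolute value and has variance at most $v$. By Bernstein's inequality, an item ends on the wrong side of $\tilde\mu T/2$ with probability at most $e^{-\Omega(T\tilde\mu^2/v)}=e^{-\Omega(T/K)}$. Take a union bound over the items.
\end{proof}

If $g\ge\min\{K/3,L\}$, then $b\le\ln5$ in Thm.~\ref{thm:flat}. If $\eps\ge N^{-K/\ln K}$, then $T_0\ge\frac12K\ln(N/\eps)$. Together with Prop.~\ref{prop:upper}, this gives the following.

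\begin{corollary}\label{cor:tight}
Consider a threshold model with no gap or a Bernoulli gap, with $\min\{\ell,K-u\}\ge\min\{K/3,L\}$. For $N\ge K^7$ and $N^{-K/\ln K}\le\eps\le\frac12$, the least number of tests of a scheme with error probability at most $\eps$ is
\begin{align}
T=\Theta\left(K\ln\frac N\eps\right).
\end{align}
\end{corollary}

\subsection{Majority group testing}

For odd $K\ge3$, the majority model has $\ell=K-u=\frac{K-1}2\ge K/3$, so Cor.~\ref{cor:tight} applies for all $N\ge K^7$. To see that the decoder is responsible for this cost, we compare with joint decoding. The following union bound interpolates between the known orders for fixed $\eps$~\cite{laarhoven15} and for $\eps=0$~\cite{demarco}.

\begin{proposition}\label{prop:joint}
In the majority model, for $0<\eps\le\frac12$, there is a matrix with $T=O(K\ln N+\sqrt K\ln(1/\eps))$ whose outcomes determine the defective set with probability at least $1-\eps$.
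\end{proposition}

\begin{proof}
Take a uniformly random matrix and write its entries as signs. Consider two $K$-sets with $K-s$ common items, where $s\ge1$. In one test their sums are $Y+Z$ and $Y+Z'$, where $Y,Z,Z'$ are independent sums of $K-s$, $s$ and $s$ signs.

Let $t$ be the least integer with $t\ge\sqrt s/2$ and $t\equiv s\pmod2$. The outcomes differ if $Z\ge t$, $Z'\le-t$ and $|Y|<t$. By the Paley--Zygmund inequality, the first two events each have probability at least $\frac3{32}$. As $K$ is odd, the third consists of the $t$ most likely values of $Y$. By Chebyshev's inequality, at most $3\sqrt K$ values of $Y$ carry probability at least $\frac34$, so this event has probability at least $\frac18\sqrt{s/K}$.

Each test thus separates the two sets with probability at least $c_0\sqrt{s/K}$, for an absolute $c_0>0$. For each $s$ there are at most $N^{2s}$ sets competing with the true one. If $c_0T\ge3K\ln N+\sqrt K\ln(1/\eps)$, the error probability is at most $\sum_{s\ge1}N^{2s}N^{-3s}\eps\le\eps$.
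\end{proof}

\begin{corollary}
In the majority model with $N\ge K^7$ and $\eps=N^{-\sqrt K}$, joint decoding needs $\Theta(K\ln N)$ tests, while the best score-based scheme needs $\Theta(K^{3/2}\ln N)$ tests.
\end{corollary}

At the endpoint $\eps=0$, Thm.~\ref{thm:flat} gives $T=\Omega(K^2\ln N/\ln K)$ for majority testing. Prop.~\ref{prop:upper} with $\eps<1/\binom NK$ shows that $O(K^2\ln N)$ tests suffice.

\section{CONCLUSION}
\label{sec:conc}

For $N\ge K^7$ and $N^{-K/\ln K}\le\eps\le\frac12$, the order $K\ln(N/\eps)$ of the non-adaptive schemes of~\cite{laarhoven13} is imposed by their decoder. No matrix improves on it by more than a constant factor in the models of Cor.~\ref{cor:tight}, or by more than a factor $O(L^2)$ in any model.

Several gaps remain. We do not know whether the logarithmic losses for low thresholds and for non-monotone models are necessary. For majority testing with $\eps<N^{-K/\ln K}$, our bounds differ by a factor of up to $O(\ln K)$. We made no attempt to optimize the constants or the exponent $7$. Finally, our theorems do not cover score functions that vary from test to test, or decoders that update the scores using a first estimate of the defective set. It would be interesting to know whether a few such updates already achieve the reliability of Prop.~\ref{prop:joint}.

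\end{document}
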